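# The Exact Parallelism of Slow Query Points in Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Anytime SGD (DAT-SGD) queries gradients at running averages. This lets a network with spectral gap $\rho$ divide $N$ samples among $\rho\sqrt N$ machines at no statistical cost. We determine how far this idea can go. We consider stable methods that store $k$ running sums or averages per machine and gossip them once per gradient. With $m=\max\{2,k-1\}$, the best such method supports exactly $\Theta(\rho N^{3/4-1/(2m)})$ machines when only the global objective is convex, and $\Theta(\rho N^{3/4-1/(4m)})$ when the individual losses are convex. The lower bounds hold on rings, tori and near-complete graphs, and a new algorithm, *Nested Anytime SGD*, matches them without logarithmic factors. In particular, the known parallelism of DAT-SGD is tight under its own assumptions. A third vector does not help, and every further vector does.

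## 1. Introduction

Distributed training shortens learning by dividing a budget of $N$ samples among $M$ machines. In a decentralized system, machines communicate only with their neighbors, so they compute gradients at different points. The resulting bias limits how many machines can be used before the statistical rate $1/\sqrt N$ is lost. This limit is the *parallelism* of a method.

Eisen, Dorfman and Levy (2025) showed that the choice of local optimizer changes the parallelism. Decentralized SGD (D-SGD) stores one vector and supports $\rho N^{1/4}$ machines on heterogeneous data. Their method, DAT-SGD, also stores a running average and queries gradients there. It supports $\rho\sqrt N$ machines with no minibatching, repeated gossip or gradient tracking.

One average therefore gives a polynomial gain. It is natural to ask whether this gain has been fully analyzed, and what an average of averages would give. The answer is not immediate. Further averaging reduces disagreement, but it also delays the gradients, and the delay can make the optimizer diverge.

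In this work we answer both questions, for every number of stored vectors (see Table 1).

**(1) Lower bounds.** Every stable averaging method with $k$ vectors has error $\Omega((\rho T)^{-2m/(m+2)})$ after $T\ge1/\rho$ rounds on some problem, where $m=\max\{2,k-1\}$. For convex losses, the bound is $\Omega((\rho T)^{-2m/(m+1)})$.

**(2) Matching upper bounds.** Nested Anytime SGD (NAT-SGD) attains both rates. It needs bounded heterogeneity only at the optimum, and it allows asymmetric doubly stochastic matrices. Eisen et al. left both relaxations open.

**(3) Consequences for DAT-SGD.** Its parallelism is exactly $\Theta(\rho\sqrt N)$ under its original assumptions. For convex losses, a larger learning rate raises it from $N^{1/6}$ to $\Theta(N^{5/24})$ on the ring, and from $N^{1/4}$ to $\Theta(N^{5/16})$ on the torus.

**Table 1. Parallelism bounds.** Entries marked $\Theta$ have matching upper and lower bounds.

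| Method | Only $f$ convex | Convex losses |
|---|---|---|
| DAT-SGD (Eisen et al., 2025) | $\rho N^{1/2}$ | $\rho N^{1/2}$ |
| DDA-SGD (Kluger et al., 2026) | not covered | $\tilde\Theta(\sqrt\rho N^{3/4})$ |
| This work, $k=2,3$ | $\Theta(\rho N^{1/2})$ | $\Theta(\rho N^{5/8})$ |
| This work, $k=4$ | $\Theta(\rho N^{7/12})$ | $\Theta(\rho N^{2/3})$ |
| This work, fixed $k\ge3$ | $\Theta(\rho N^{\frac34-\frac1{2(k-1)}})$ | $\Theta(\rho N^{\frac34-\frac1{4(k-1)}})$ |
| This work, $k=O(\log N)$, accelerated gossip | $\sqrt\rho N^{3/4}/\log N$ | $\sqrt\rho N^{3/4}/\log N$ |

### 1.1 Related Work

Querying at averages is the Anytime conversion of Cutkosky (2019). Dahan and Levy (2024) used it to reduce drift in local SGD, and Eisen et al. (2025) brought it to gossip networks. Queries placed between the average and the iterate appear in accelerated methods (Lan, 2012) and in schedule-free methods (Defazio et al., 2024).

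The largest known parallelism is $\tilde\Theta(\sqrt\rho N^{3/4})$, due to Kluger, Attia and Koren (2026), who also prove a matching lower bound for linear-span methods on paths. Their DDA-SGD freezes each query for a block of rounds while it runs accelerated gossip. Their lower bound leaves open whether DAT-SGD, or a deeper average, has the same exponent $3/4$. We prove that no fixed depth does.

With logarithmic depth we recover their rate for the network average, without blocks and without their assumption that each local objective is convex. The price is a logarithmic number of messages per round.

Bounds specific to D-SGD appear in Koloskova et al. (2020) and Takezawa et al. (2026), and lower bounds for local SGD appear in Patel et al. (2024, 2026). These concern optimizers with one stored vector.

Several of our tools have precedents:

- Lessard et al. (2016) describe optimizers by transfer functions.
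- Bounding the gain of a stable feedback loop by a conformal map goes back to Tannenbaum (1980).
- Devolder et al. (2014) treat a gradient at a shifted point as an inexact oracle.
- Conditioning on the state one mixing time earlier follows Duchi et al. (2012).

## 2. Problem Setup and Background

We minimize a convex function
$$f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z).$$
Let $x^*$ be a minimizer and $f^*=f(x^*)$. All machines start at the origin, and $|x^*|\le D$. In round $t$, machine $i$ draws an independent sample $z_t^i$ and computes $g_t^i=\nabla f_i(y_t^i,z_t^i)$ at its query point $y_t^i$.

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2 (Noise).** $\mathbb E|\nabla f_i(x,z)-\nabla f_i(x)|^2\le\sigma^2$ for all $x$ and $i$.

**Assumption 2.3 (Heterogeneity).** $\frac1M\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$ at $x=x^*$.

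Eisen et al. require the last bound at every $x$. Our hard instances meet that stronger requirement. The next assumption is used only where stated.

**Assumption 2.4 (Convex losses).** Each $f_i(\cdot,z)$ is convex and $L$-smooth.

**Decentralized Training.** A bold letter denotes a stack $\mathbf y=(y^i)_{i\le M}$, with mean $\bar y$ and norm $|\mathbf y|^2=\frac1M\sum_i|y^i|^2$. For random vectors and stacks, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$.

A gossip step replaces $\mathbf y$ by $P\mathbf y$, where $P$ is nonnegative and doubly stochastic. With $\Pi=\frac1M\mathbf 1\mathbf 1^\top$, the spectral gap is $\rho=1-\|P-\Pi\|_{\rm op}>0$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $k$.

### 2.1 Parallelism Bounds

To compute parallelism we set $L=D=\sigma=\zeta=1$ and $N=MT$. We then ask for the largest order of $M$ at which the worst-case error is $O(1/\sqrt N)$. A network error of $(\rho T)^{-a}$ corresponds to parallelism
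$$M\asymp\rho N^{1-1/(2a)}.\tag{1}$$

## 3. The Pitfall of Averaged Query Points

DAT-SGD with linear weights queries at $y_t=x_t$, performs the local updates
$$w\leftarrow w-\eta t\,g_t,\qquad x\leftarrow\tfrac{t-1}{t+1}x+\tfrac2{t+1}w,\tag{2}$$
and gossips both vectors. Local linear updates commute with gossip. Hence any linear optimizer that gossips its whole state satisfies
$$\mathbf y_t=-\sum_{s<t}H_{t,s}P^{t-s}\mathbf g_s\tag{3}$$
for scalars $H_{t,s}$ that describe the optimizer on one machine.

**Definition 3.1 (Averaging method).** A method of the form (3) is a *$k$-stage averaging method* if there is a kernel $\kappa_1,\kappa_2,\ldots\ge0$ such that
$$(s/t)^3\kappa_{t-s}\le H_{t,s}\le\kappa_{t-s}\tag{4}$$
and
$$G(\omega):=\sum_{j\ge1}\frac{\kappa_j}{(1+\omega)^j}=\frac{\mathsf p(\omega)}{\prod_{l=1}^k(\omega+\delta_l)}\qquad(|1+\omega|>1).\tag{5}$$
Here $\mathsf p$ is a polynomial of degree less than $k$, and $0\le\delta_1\le\dots\le\delta_k\le1$. The output is a fixed convex combination of $\bar y_1,\dots,\bar y_{T+1}$ that gives weight at least $1/2$ to rounds $t\ge T/2$.

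The method is *stable* if $1+\mu G(\omega)\ne0$ whenever $|1+\omega|>1$ and $0<\mu\le L$.

The coefficients may depend on $T$, the network and all problem parameters. The three conditions have the following meanings.

- Condition (5) holds when a machine stores $k$ vectors, and the $l$-th is multiplied by $1-\delta_l$ and incremented using the gradient and the earlier vectors.
- Condition (4) allows constant coefficients, and also schedules such as (2) that approach a limiting kernel.
- Stability says that the limiting recursion has no exponentially growing mode on the quadratics $\mu x^2/2$.

D-SGD has one stage, with $\kappa_j=\eta$. SGD with gossiped momentum has two. DAT-SGD also has two, since (2) gives
$$H_{t,s}=\eta(t-s)\,\frac{s}{t-1}\cdot\frac{t+s-1}{t},\qquad\kappa_j=2\eta j.$$

The lower bound applies to networks with a reflection symmetry.

**Definition 3.2 (Mirror network).** A gossip matrix is a *mirror network* if, for some ordering of the machines,
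$$P=\begin{pmatrix}P_1&P_2\\P_2&P_1\end{pmatrix},\qquad Q:=P_1-P_2\ge0\text{ entrywise},\qquad Q\mathbf v=(1-\rho)\mathbf v,$$
where $\mathbf v\in[0,1]^{M/2}$ and at least half of its entries are at least $1/2$.

The ring with even $M\ge6$ and weights $1/3$ is an example: pair $i$ with $M+1-i$ and take $v_i=\sin(2\pi(i-\frac12)/M)$. The same reflection along one axis works for the torus with even side at least $4$ and weights $1/5$. The matrix $(1-\rho)I+\rho\Pi$, with $\mathbf v=\mathbf 1$, covers every even $M$ and every $\rho$.

**Theorem 3.3.** *Let $m=\max\{2,k-1\}$, let $P$ be a mirror network with $\rho\le1/2$, and let $T\ge T_0(k)$. Consider any $k$-stage averaging method, assumed stable if $k\ge3$. There are noiseless problems in $\mathbb R^2$ with $L=D=1$, and heterogeneity at most $1$ everywhere, on which the following hold.*

*(a) With $f$ convex, $\ f(x_{\rm out})-f^*\gtrsim(1+\rho T)^{-2m/(m+2)}$.*

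*(b) Under Assumption 2.4, $\ f(x_{\rm out})-f^*\gtrsim(1+\rho T)^{-2m/(m+1)}$.*

The proof, in Appendix C, compares two values of $G$. The value $G(1/T)$ measures how far a persistent gradient moves the model, so it must be large. The value $G(\rho)$ measures the disagreement caused by heterogeneity, so it must be small.

With $k$ poles, $G$ decreases at most like $\omega^{-k}$. Stability restricts it in two further ways. While $G$ exceeds $1/L$, it decreases at most like $\omega^{-2}$. In addition, a third pole below $\rho$ must be offset by a zero, or the error is $\Omega(1/(\rho T))$. The second restriction is why the third vector gives no gain.

## 4. NAT-SGD: Nested Anytime SGD

### 4.1 Nested Averaging

The method has one tuning parameter, the *pace* $n\ge10k$. It makes about one accelerated step of progress every $n$ rounds. Set $\eta=1/(4Ln^2)$.

For $k=2$, NAT-SGD is (2) with the query moved to $y_t=\frac{t-1}{t+1}x_t+\frac2{t+1}w_t$, as in Lan (2012). For $k\ge3$, it is Algorithm 1 with
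$$\delta=\frac{10k}n,\qquad\tau=2n-1+(k-2)\frac{1-\delta}\delta,\qquad W_t=(t+n)(t+n+1)(t+4n-1).$$

> **Algorithm 1: NAT-SGD ($k\ge3$).** Each machine sets $B^{(1)},\dots,B^{(k)}$ to zero. In round $t=1,\dots,T$, it performs these steps in order.
>
> 1. Compute a stochastic gradient $g_t$ at $y_t=-\eta B^{(k)}/W_t$.
> 2. $B^{(1)}\leftarrow B^{(1)}+W_tg_t$.
> 3. $B^{(2)}\leftarrow B^{(2)}+B^{(1)}$.
> 4. $B^{(3)}\leftarrow(1-\delta)B^{(3)}+\delta(B^{(2)}+\tau B^{(1)})$.
> 5. $B^{(l)}\leftarrow(1-\delta)B^{(l)}+\delta B^{(l-1)}$ for $l=4,\dots,k$.
> 6. Gossip each $B^{(l)}$ once.

The term $\tau B^{(1)}$ looks ahead to offset the lag of the averages. It supplies the zero that the lower bound requires. Lemma A.1 verifies that NAT-SGD belongs to the class in Theorem 3.3.

### 4.2 Convergence in the Decentralized Setup

Write $R=\rho T$, $\chi=1+(\sigma+\zeta)/(LD)$ and $\theta=n/T$.

**Theorem 4.1.** *Let $k\ge2$ and $m=\max\{2,k-1\}$, and let Assumptions 2.1–2.3 hold. For a sufficiently large $C_0=C_0(k)$, set*
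$$\theta^2=\frac{2\sigma}{LD\sqrt{MT}}+C_0^2\Big(\frac{\chi}{R^m}\Big)^{2/(m+\iota)},$$
*and suppose $\theta\le1$. Then NAT-SGD satisfies*
$$\mathbb Ef(\bar y_{T+1})-f^*\lesssim\frac{\sigma D}{\sqrt{MT}}+LD^2\Big(\frac{\chi}{(\rho T)^m}\Big)^{2/(m+\iota)}$$
*in each of the following cases.*

*(a) $\iota=2$. The gossip matrix may change between rounds, provided its gap is always at least $\rho$.*

*(b) $\iota=1$, the gossip matrix is fixed, and Assumption 2.4 holds.*

*DAT-SGD satisfies the same statement with $m=2$, after adding $4/T$ to $\theta^2$ and $LD^2/T$ to the bound.*

If $\theta>1$, the initial point already satisfies the bound. Theorems 3.3 and 4.1, together with (1), give the exact parallelism.

**Corollary 4.2.** *On mirror networks with $\rho\le1/2$, and for fixed $k\ge2$, the best parallelism among the methods of Theorem 3.3 is $\Theta(\rho N^{3/4-1/(2m)})$. Under Assumption 2.4 it is $\Theta(\rho N^{3/4-1/(4m)})$.*

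*With its best learning rate, DAT-SGD has parallelism $\Theta(\rho\sqrt N)$. Under Assumption 2.4 this becomes $\Theta(\rho N^{5/8})$ whenever $\rho\le N^{-1/8}$.*

Horizons $T<T_0(k)$ do not affect the corollary. Even with identical noiseless machines, a linear-span method has worst-case error at least $3LD^2/(32(T+1)^2)$ (Nesterov, 2004, Theorem 2.1.7).

The loss in the exponent disappears when the depth grows.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, with gossip matrices as in Theorem 4.1(a). For a sufficiently large absolute constant $C_0$, take*
$$k=\lceil C_0\log(2+\chi R)\rceil,\qquad\theta^2=\frac{2\sigma}{LD\sqrt{MT}}+\Big(\frac{40k}R\Big)^2,$$
*and suppose $\theta\le1$. Then, with an absolute implied constant,*
$$\mathbb Ef(\bar y_{T+1})-f^*=O\Big(\frac{\sigma D}{\sqrt{MT}}+\frac{LD^2\log^2(2+\chi R)}{R^2}\Big).$$
*For a fixed symmetric $P$, using one accelerated gossip step per round gives the same statement with $R=\sqrt{\rho/8}\,T$.*

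**Transient Iteration Complexity.** Parallelism $\rho N^e$ means that the statistical term dominates after $M^{1/e-1}\rho^{-1/e}$ rounds. The previous bound for DAT-SGD was $M/\rho^2$. For convex losses, NAT-SGD needs $M^{3/5}/\rho^{8/5}$ rounds with two vectors, and $M^{1/2}/\rho^{3/2}$ with four.

### 4.3 Proof Sketch

The network mean follows the single-machine method with biased gradients. Lemma A.2 shows that this method reaches error $O(LD^2\theta^2)$ and tolerates a bias of order $LD\theta^2$.

A gradient of age $j$ enters the query with weight $O(j^{m-1}/(Ln^m))$, and gossip mixes it within about $1/\rho$ rounds. The machines therefore disagree by $O(\chi D(\rho n)^{-m})$. Bounding the bias by $L$ times this distance gives the condition $\chi(\rho n)^{-m}\lesssim\theta^2$, which is case (a).

### 4.4 Bounding the Bias

Case (b) allows a disagreement as large as $D\theta$, so the bias relative to $\nabla f$ may exceed the tolerance. On a fixed network, however, the disagreement is close to a stationary process $\mathbf e_t$. We measure the bias relative to the shifted objective
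$$x\mapsto\frac1M\sum_i\mathbb Ef_i(x+e_t^i).$$
This function is convex when the losses are convex. Replacing $f$ by it costs only $O(L\|\mathbf e_t\|^2)$, which is quadratic in the disagreement.

The remaining difficulty is that $\bar y_t$ and $\mathbf e_t$ depend on the same samples. We show that $\bar y_t$ is almost determined a few mixing times in advance, while $\mathbf e_t$ is almost determined by the later samples. The details are in Appendix B.2.

## 5. Conclusion and Future Work

We determined the parallelism that slow query points provide for each number of stored vectors. The exponent of $N$ increases to $3/4$ and reaches it at no finite depth.

The lower bound is specific to Definition 3.1. It does not cover signed kernels, blockwise schedules or gradient tracking. It remains open whether case (b) holds when only the expected losses $f_i$ are convex. The exact exponent for convex losses on changing networks is also open.

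## A. Nested Anytime SGD Analysis

**Lemma A.1.** *NAT-SGD is a $k$-stage averaging method, and it is stable for $k\ge3$. Its kernel, and that of DAT-SGD with $\eta=1/(4Ln^2)$, satisfy*
$$L\kappa_j\lesssim j^{m-1}/n^m.\tag{6}$$

*Proof.* For DAT-SGD, (6) is immediate. For NAT-SGD with $k=2$, unrolling gives
$$H_{t,s}=\eta(t-s+1)\,\frac st\cdot\frac{t+s}{t+1}.$$
Since $2(s/t)^2\le\frac{t+s}{t+1}\le2$ for $s<t$, the claims hold with $\kappa_j=2\eta(j+1)$.

Now let $k\ge3$. Let $J$ be a sum of $k-2$ independent variables, each equal to $i\ge0$ with probability $\delta(1-\delta)^i$. Unrolling Algorithm 1 gives $H_{t,s}=\kappa_{t-s}W_s/W_t$, where
$$\kappa_j=\eta\,\mathbb E[(j-J+\tau)\mathbf 1_{J<j}],\qquad G(\omega)=\eta\,\frac{1+\omega+\tau\omega}{\omega^2}\Big(\frac{\delta(1+\omega)}{\omega+\delta}\Big)^{k-2}.\tag{7}$$
This proves (4) and (5). Moreover, $\kappa_j\le\eta(j+\tau)\min\{1,(\delta j)^{k-2}\}$. Considering $j\le n$ and $j>n$ separately gives (6).

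Since $\tau=2n-1+\mathbb EJ$, we can write
$$\kappa_j=\eta(j+2n-1)+\Delta_j,\qquad\Delta_j=-\eta\,\mathbb E[(j-J+\tau)\mathbf 1_{J\ge j}].$$
We have $\mathbb EJ\le n/10$, $\mathbb EJ^2\le n^2/50$ and $\tau\le2.1n$. Bounding each expression for fixed $J$ and then taking expectations yields
$$\sum_j|\Delta_j|\le\frac{\eta n^2}4=\frac1{16L},\qquad\max_j|\Delta_j|\le3\eta n,\qquad|\Delta_1|+\sum_j|\Delta_{j+1}-\Delta_j|\le5\eta n.\tag{8}$$

For stability, let $|1+\omega|>1$. Then $\operatorname{Re}(1/\omega)>-1/2$, so $\varsigma=1+1/(n\omega)$ has real part greater than $1/2$. By (8), $LG(\omega)$ is within $1/16$ of $(\varsigma^2-1)/4$.

If $LG(\omega)\in(-\infty,-1]$, then $|\varsigma^2+r^2|\le1/4$ for some real $r$. This contradicts $|\varsigma+ir||\varsigma-ir|\ge(\operatorname{Re}\varsigma)^2>1/4$. ∎

We will use the following fact. If $\phi\ge0$ is $L$-smooth, then $|\nabla\phi|^2\le2L\phi$, and therefore
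$$\phi(y)\le2\phi(x)+L|y-x|^2.\tag{9}$$
For $10k\le n\le T$, define
$$\Lambda_t=\frac{LDn}{t+n},\qquad\varepsilon_t=\theta\Lambda_t=\frac D{4\eta T(t+n)}.$$

**Lemma A.2.** *Let $\phi\ge0$ be convex and $L$-smooth, with $\phi(x^*)\le LD^2\theta^2$. Run NAT-SGD on one machine with gradients $g_s=\nabla\phi(y_s)+b_s+\xi_s$, where $b_s$ is determined by the past and $\xi_s$ has conditional mean zero. Let $t\le T+1$, and suppose that*
$$\|b_s\|\le\varepsilon_s,\qquad\|\xi_s\|\le\sqrt T\,\varepsilon_s\qquad\text{for all }s<t.$$
*Then $\|y_t\|\le CD$ and $\mathbb E\phi(y_t)\le C\Lambda_t^2/L$ for an absolute constant $C$. The same holds for DAT-SGD if $n^2\ge4T$.*

*Proof.* All constants in this proof are absolute. Let $\ell_s$ be the tangent of $\phi$ at $y_s$, so that $\ell_s\le\phi$.

**The case $k\ge3$.** Put $\hat s=s+n$ and
$$A_s=(\hat s-1)\hat s(\hat s+1),\qquad\alpha_s=A_{s+1}-A_s=3\hat s(\hat s+1),\qquad\gamma_s=\frac{\eta W_s}{\alpha_s}=\frac{\eta(\hat s+3n-1)}3.$$
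Then $W_s=A_s+n\alpha_s\le4A_{s+1}$. Define auxiliary sequences by
$$\alpha_sw_s=-\eta\sum_{r<s}W_rg_r,\qquad A_sx_s=\sum_{r<s}\alpha_rw_r+n\alpha_sw_s,\qquad W_sv_s=A_sx_s+n\alpha_sw_s.$$
With $h=\eta n^2=1/(4L)$, these definitions give
$$A_{s+1}x_{s+1}=\Big(1-\frac1n\Big)A_sx_s+\frac{W_s}n(v_s-hg_s),\tag{10}$$
$$W_s(y_s-v_s)=-\sum_{j<s}\Delta_jW_{s-j}g_{s-j}.\tag{11}$$
The two weights on the right of (10) sum to $A_{s+1}$.

*Function values.* Let $\hat g_s=\nabla\phi(y_s)+b_s$. Smoothness at $y_s$ and Young's inequality give
$$\phi(v_s-h\hat g_s)\le\ell_s(v_s)-\frac h4|\hat g_s|^2+\frac h2|b_s|^2+L|v_s-y_s|^2.$$
Since $\ell_s$ is affine and lies below $\phi$,
$$W_s\ell_s(v_s)\le A_s\phi(x_s)+n\alpha_s\big(\phi(x^*)+\langle\nabla\phi(y_s),w_s-x^*\rangle\big).$$
Apply convexity to the conditional mean of (10). By smoothness, the noise adds at most $\frac{L(\eta nW_s)^2}{2A_{s+1}}\|\xi_s\|^2\le\frac{\eta W_s}2\|\xi_s\|^2$. Thus
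$$\begin{aligned}A_{s+1}\mathbb E\phi(x_{s+1})\le{}&A_s\mathbb E\phi(x_s)+\alpha_s\phi(x^*)+\alpha_s\mathbb E\langle g_s-b_s,w_s-x^*\rangle\\&+\eta W_s\Big(-\frac n4\|\hat g_s\|^2+\frac n2\|b_s\|^2+\frac12\|\xi_s\|^2\Big)+\frac{LW_s}n\|v_s-y_s\|^2.\end{aligned}\tag{12}$$

*Distances.* The point $w_{s+1}=\frac{\alpha_s}{\alpha_{s+1}}(w_s-\gamma_sg_s)$ is a convex combination of $w_s-\gamma_sg_s$ and $0$. Also, $\gamma_s\le\gamma_{s+1}$ and $(\alpha_{s+1}-\alpha_s)/(2\gamma_s)\le9/\eta$. Hence
$$\frac{\alpha_{s+1}}{2\gamma_{s+1}}|w_{s+1}-x^*|^2\le\frac{\alpha_s}{2\gamma_s}|w_s-x^*|^2-\alpha_s\langle g_s,w_s-x^*\rangle+\frac{\eta W_s}2|g_s|^2+\frac{9D^2}\eta.\tag{13}$$

*The cost of the lag.* Split $g=\hat g+\xi$ in (11). Use Cauchy–Schwarz on the first part and orthogonality on the second. Since $W_s$ increases, (8) gives
$$\frac Ln\sum_{s<t}W_s\|v_s-y_s\|^2\le\sum_{s<t}\eta W_s\Big(\frac n{32}\|\hat g_s\|^2+\frac38\|\xi_s\|^2\Big).\tag{14}$$

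*Combining the bounds.* Let
$$V_s=A_s\mathbb E\phi(x_s)+\frac{\alpha_s}{2\gamma_s}\|w_s-x^*\|^2,\qquad d=\max_{s\le t}\|w_s-x^*\|.$$
Add (12) to the expectation of (13), sum over $s<t$, and apply (14). The coefficient of $\eta W_s\|\hat g_s\|^2$ is $-\frac n4+\frac12+\frac n{32}<0$. Therefore
$$V_t\le V_1+\sum_{s<t}\Big(\alpha_s\phi(x^*)+\frac{9D^2}\eta+\alpha_s\varepsilon_sd+\eta W_s(n+2T)\varepsilon_s^2\Big).$$
As $\hat s\le2T$, each summand is $O((D^2+Dd)/\eta)$. By (9), $\phi(0)\le3LD^2$, so $V_1=O(nD^2/\eta)$. The same argument applies at every $s\le t$, and gives
$$V_s\lesssim\hat s\,(D^2+Dd)/\eta.$$
Since $\alpha_s/\gamma_s\gtrsim\hat s/\eta$, we obtain $d\lesssim D$. It follows that $\mathbb E\phi(x_t)\lesssim D^2/(\eta\hat t^2)\lesssim\Lambda_t^2/L$.

*From $x_t$ to $y_t$.* The definitions now give $\|x_t\|\lesssim D$ and $\|v_t-x_t\|\lesssim nD/\hat t$. In (11), substitute $-\eta W_sg_s=\alpha_{s+1}w_{s+1}-\alpha_sw_s$ and sum by parts. The last bound in (8) yields
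$$\|y_t-v_t\|\lesssim n\alpha_tD/W_t\lesssim nD/\hat t.$$
Both conclusions follow, the second by (9).

**The case $k=2$, and DAT-SGD.** Let $x_s,w_s$ be the sequences in (2). Put $\alpha_s=\eta s$, $A_s=\sum_{r\le s}\alpha_r$ and
$$V_s=A_{s-1}\mathbb E\phi(x_s)+\tfrac12\|w_s-x^*\|^2.$$
We have $x_{s+1}-y_s=\frac{\alpha_s}{A_s}(w_{s+1}-o_s)$, where $o_s=w_s$ for NAT-SGD and $o_s=x_s$ for DAT-SGD. Smoothness, $\ell_s\le\phi$ and $\alpha_s^2/A_s\le2\eta$ imply
$$A_s\phi(x_{s+1})\le A_{s-1}\phi(x_s)+\alpha_s\phi(x^*)+\alpha_s\langle\nabla\phi(y_s),w_{s+1}-x^*\rangle+\eta L|w_{s+1}-o_s|^2.$$
Define $d$ as before. Using $\alpha_sg_s=w_s-w_{s+1}$ and Young's inequality, we get
$$V_{s+1}-V_s\le\alpha_s\phi(x^*)+\alpha_s\varepsilon_sd+\alpha_s^2(1+T)\varepsilon_s^2-\tfrac14\|w_{s+1}-w_s\|^2+\eta L\|w_{s+1}-o_s\|^2.$$
For NAT-SGD, the last two terms have a nonpositive sum. For DAT-SGD, $x_s$ is an average of $w_1,\dots,w_s$, so the last term sums to at most $4\eta LTd^2\le d^2/4$.

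In both cases $V_s\le O(D^2)+Dd/4+d^2/4$ for all $s\le t$. Hence $d\lesssim D$ and $V_t\lesssim D^2$. This gives $\|y_t\|\lesssim D$ and $\|y_t-x_t\|\lesssim D/t$. Applying (9) at $x^*$, and at $x_t$ when $t\ge2$, gives $\mathbb E\phi(y_t)\lesssim LD^2\min\{1,n^2/t^2\}$. ∎

## B. Proofs of Theorems 4.1 and 4.3

Gossip preserves means, so $\bar y_t$ follows the single-machine method with gradients $\bar g_t$. Let $\xi_t$ be $\bar g_t$ minus its conditional mean. For $t\le T$, the choice of $\theta$ gives
$$\Lambda_t\ge\frac{LD\theta}2,\qquad\varepsilon_t\ge\frac{LD\theta^2}2,\qquad\|\xi_t\|\le\frac\sigma{\sqrt M}\le\sqrt T\,\varepsilon_t.\tag{15}$$
In Theorem 4.1, $\theta\le1$ forces $R\ge1$, and hence $\rho n=R\theta\ge C_0\ge10k$. For DAT-SGD, the extra term in $\theta^2$ ensures $n^2\ge4T$. It remains to bound the bias.

### B.1 Theorem 4.1(a) and Theorem 4.3

**Lemma B.1.** *Replace $P^{t-s}$ in (3) by a matrix $Q_{t,s}$ that preserves means and satisfies $\|Q_{t,s}-\Pi\|_{\rm op}\le2(1+\rho)^{-(t-s)}$. There is an absolute constant $c>0$ such that (15) and $\chi LG(\rho)\le c\theta^2$ imply $\mathbb Ef(\bar y_{T+1})-f^*=O(LD^2\theta^2)$.*

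*Proof.* Take $\phi=f-f^*$, so that $\|b_t\|\le L\|\mathbf y_t-\bar y_t\|$. We show by induction that $L\|\mathbf y_t-\bar y_t\|\le LD\theta^2/2$.

Suppose this holds before round $t$. For $s<t$, Lemma A.2 gives $\|\bar y_s\|\le CD$, and so
$$\|\mathbf g_s\|\le\sigma+\zeta+L\|\mathbf y_s-x^*\|\le C'\chi LD.$$
Then $L\|\mathbf y_t-\bar y_t\|\le2LG(\rho)\cdot C'\chi LD$, which closes the induction for $c=1/(4C')$. Lemma A.2 at $t=T+1$ finishes the proof. ∎

*Proof of Theorem 4.1(a).* The products $P_{t-1}\cdots P_s$ satisfy the matrix condition. By (6), $LG(\rho)\lesssim(R\theta)^{-m}$. Since $\theta^{m+2}\ge C_0^{m+2}\chi R^{-m}$, Lemma B.1 applies. ∎

*Proof of Theorem 4.3.* Here $n\ge40k/\rho$, so $\delta\le\rho/4$, and (7) gives $LG(\rho)\le2^{-k}$. Since $\theta\ge1/R$, Lemma B.1 applies once $2^k\ge\chi R^2/c$. Our choice of $k$ ensures this.

For symmetric $P$ we use two-term accelerated gossip (see Liu and Morse, 2011). Let $r\in(0,1)$ solve $2r/(1+r^2)=1-\rho/2$, so that $1-r\ge\sqrt{\rho/2}$. Keep two copies of the buffers, apply the same local updates with the same gradient to both, and query from the first. Replace gossip by
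$$(\mathbf B,\mathbf B^-)\mapsto\Big((1+r^2)\tfrac{I+P}2\mathbf B-r^2\mathbf B^-,\ \mathbf B\Big).$$
A gradient of age $j$ is then multiplied by a polynomial $Q_j$ in $P$, which preserves means.

Each nontrivial eigenvalue of $(I+P)/2$ equals $(1-\rho/2)\cos\vartheta$ for some $\vartheta\in[0,\pi/2]$. On its eigenspace, $Q_j$ equals $r^j(U_j-rU_{j-1})$, where $U_j=\sin((j+1)\vartheta)/\sin\vartheta$. We have $|U_j-U_{j-1}|\le\sqrt2$ and $|U_{j-1}|\le j$. Therefore
$$\|Q_j-\Pi\|_{\rm op}\le r^j\big(\sqrt2+(1-r)j\big)\le2e^{-j\sqrt{\rho/8}}.$$
The first part of the proof now applies with $\sqrt{\rho/8}$ in place of $\rho$. ∎

### B.2 Theorem 4.1(b)

Implied constants in this subsection do not depend on $C_0$. Put $u=(\rho n)^{-m}$. The choice of $\theta$ and (6) give
$$\chi u\le\frac\theta{C_0},\qquad u\le\frac{R^{-2/3}}{C_0},\qquad L\sum_j\kappa_j(1+\rho j)e^{-\rho j/2}\lesssim u.\tag{16}$$

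**The shifted objective.** Extend the independent samples to all integer times. Let $\mathbf g_s^*=(\nabla f_i(x^*,z_s^i))_i$, so that $\|\mathbf g_s^*\|\le\chi LD$. Define the stationary process
$$\mathbf e_t=-\sum_{j\ge1}\kappa_j(P^j-\Pi)\mathbf g_{t-j}^*.$$
By (16), $\|\mathbf e_t\|\le D\theta$ for large $C_0$. Let
$$\psi_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\ge0,\qquad\phi(x)=\frac1M\sum_i\mathbb E\psi_i(x+e_t^i).$$
The function $\phi$ is nonnegative, convex and $L$-smooth, and $\phi(x^*)\le LD^2\theta^2$. Applying (9) to each $\psi_i$ gives
$$f(x)-f^*\le2\phi(x)+LD^2\theta^2.\tag{17}$$

Write $\Psi(x,\mathbf e)=\frac1M\sum_i\nabla f_i(x+e^i)$. This map is $L$-Lipschitz in each argument, and $\nabla\phi(x)=\mathbb E\Psi(x,\mathbf e_t)$. Define
$$b_t=\Psi(\bar y_t,\mathbf y_t-\bar y_t)-\nabla\phi(\bar y_t),\qquad\mathbf r_t=\mathbf y_t-\bar y_t-\mathbf e_t.$$
We prove by induction on $t\le T$ that
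$$L\|\mathbf r_t\|\le\varepsilon_t,\qquad\|b_t\|\le\varepsilon_t.\tag{18}$$
Lemma A.2 and (17) then give the theorem. Assume (18) holds before round $t$.

**Bounding $\mathbf r_t$.** Assumption 2.4 implies $\mathbb E_z|\nabla f_i(x,z)-\nabla f_i(x^*,z)|^2\le2L\psi_i(x)$. For $s<t$, Lemma A.2, (15) and (17) therefore give
$$\|\mathbf g_s-\mathbf g_s^*\|\le L\|\mathbf e_s\|+L\|\mathbf r_s\|+\sqrt{2L\,\mathbb E(f(\bar y_s)-f^*)}\lesssim\Lambda_s.$$
With the convention $H_{t,s}=0$ for $s\le0$,
$$\mathbf r_t=-\sum_{j<t}H_{t,t-j}(P^j-\Pi)(\mathbf g_{t-j}-\mathbf g_{t-j}^*)+\sum_{j\ge1}(\kappa_j-H_{t,t-j})(P^j-\Pi)\mathbf g_{t-j}^*.$$
Since $\rho n\ge1$, we have $\Lambda_{t-j}\le(1+\rho j)\Lambda_t$ for $j<t$. Also, by (4),
$$0\le\kappa_j-H_{t,t-j}\le\kappa_j\min\{1,3j/t\}\le6\kappa_j(1+\rho j)\frac n{t+n}.$$
By (16), it follows that $L\|\mathbf r_t\|\lesssim\chi u\Lambda_t\le\varepsilon_t/C_0$.

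**Bounding $b_t$.** Let $\ell=\lceil2\rho^{-1}\log R\rceil$, and let $\mathcal G$ be generated by the samples before round $t-\ell$. Let $\mathbf e_t'$ be the part of $\mathbf e_t$ with $j\le\ell$, which is independent of $\mathcal G$. Put $\hat y=\mathbb E[\bar y_t\mid\mathcal G]$. The triangle inequality gives
$$\|b_t\|\le L\|\mathbf r_t\|+2L\|\mathbf e_t-\mathbf e_t'\|+2L\|\bar y_t-\hat y\|+\sup_x\|\Psi(x,\mathbf e_t')-\mathbb E\Psi(x,\mathbf e_t')\|.\tag{19}$$

By (16), the second term is $O(\chi uLD/R)$. This is $O(\varepsilon_t/C_0)$, because $1/R\le\theta$.

For the last two terms, define
$$\beta_1=L\sum_{j\le\ell}\kappa_j,\qquad\beta_2=L\Big(T\sum_{j\le\ell}\kappa_j^2\Big)^{1/2}.$$
By (6) and (16),
$$(1+\rho\ell)\beta_1+\beta_2\lesssim u\sqrt R\,\log^{m+1}R\le\frac{R^{-1/6}\log^{m+1}R}{C_0}\lesssim\frac1{C_0}.\tag{20}$$

For the third term, let $d=\max_{s\le t}L\|\bar y_s-\mathbb E[\bar y_s\mid\mathcal G]\|$. In the sum
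$$\bar y_s=-\sum_{r<s}H_{s,r}\big(\nabla\phi(\bar y_r)+b_r+\xi_r\big),$$
the terms with $r<t-\ell$ are $\mathcal G$-measurable. Subtract conditional expectations from the remaining terms. Conditional expectation is the best $\mathcal G$-measurable approximation in $\|\cdot\|$. Hence the centered gradient has norm at most $d$, and the centered bias has norm at most $(1+\rho\ell)\varepsilon_t$. The noises are orthogonal. Thus
$$d\le\beta_1d+(1+\rho\ell)\beta_1\varepsilon_t+\beta_2\varepsilon_t,$$
and (20) gives $d\lesssim\varepsilon_t/C_0$.

For the fourth term, note that each column of $P^j-\Pi$ has absolute sum at most $2$. If resampling $z_{t-j}^i$ changes its gradient at $x^*$ by a vector $g$, then $\Psi(x,\mathbf e_t')$ changes by at most $2L\kappa_j|g|/M$. Here $\mathbb E|g|^2\le2\sigma^2$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes under single resamplings. It gives
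$$\|\Psi(x,\mathbf e_t')-\mathbb E\Psi(x,\mathbf e_t')\|^2\le\frac{4L^2\sigma^2}M\sum_{j\le\ell}\kappa_j^2\le4\beta_2^2\varepsilon_t^2.$$

Every term in (19) is therefore $O(\varepsilon_t/C_0)$. For large $C_0$, this proves (18). ∎

## C. Proof of Theorem 3.3

Throughout, $L=1$. We may assume $G\not\equiv0$, since otherwise the method never moves. Then $G$ is positive and decreasing on $(0,\infty)$.

### C.1 How Fast the Gain Can Decrease

**Lemma C.1.**

*(i) If $0<\omega\le\omega'$, then $G(\omega)\lesssim(\omega'/\omega)^kG(\omega')$.*

*(ii) Let $\varrho\ge1/T$ and $u=G(\varrho)\le1$. If $k\le2$ or the method is stable, then*
$$G(1/T)\lesssim\varrho T+(\varrho T)^2u^{2/m}.$$

*Proof.* Let $\nu_i$ be the zeros of $\mathsf p$. There are fewer than $k$, so some $\omega''\in[\omega',2\omega']$ is at distance at least $\omega'/(2k)$ from all of them. Then $|\omega''-\nu_i|\gtrsim\omega'+|\nu_i|$. Since $G(\omega')\ge G(\omega'')$,
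$$\frac{G(\omega)}{G(\omega')}\lesssim\prod_i\frac{\omega+|\nu_i|}{\omega'+|\nu_i|}\ \prod_l\frac{\omega'+\delta_l}{\omega+\delta_l}.\tag{21}$$
Each factor in the first product is at most $1$, and each in the second is at most $\omega'/\omega$. This proves (i), and also (ii) for $k\le2$. Now let $k\ge3$.

**Case 1: $\delta_3\ge\varrho$, or $|\nu_i|\le20k\delta_3$ for some $i$.** Take $\omega'=\varrho$ in (21). If $\delta_3\ge\varrho$, the factors with $l\ge3$ are at most $2$. Otherwise, the factor of $\nu_i$ cancels that of $\delta_3$ up to a constant. Either way,
$$G(\omega)\lesssim(\varrho/\omega)^mu\qquad\text{for }0<\omega\le\varrho.$$
In particular, $G(\omega_0)\lesssim1$ at $\omega_0=\max\{1/T,\varrho u^{1/m}\}$.

By stability, $1+G$ avoids $(-\infty,0]$ on the right half-plane. So $\operatorname{Re}\sqrt{1+G}$ is a positive harmonic function there. Harnack's inequality, applied at the real points $1/T\le\omega_0$, gives
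$$\sqrt{1+G(1/T)}\le\omega_0T\sqrt{1+G(\omega_0)}.$$
This proves (ii) in Case 1.

**Case 2: $\delta_3<\varrho$, and $|\nu_i|>20k\delta_3$ for all $i$.** Write
$$G(\omega)=g\,\frac{\prod_i(1-\omega/\nu_i)}{\prod_l(\omega+\delta_l)},\qquad g>0.$$
Follow the argument of $G$ along the quarter circle from $r>0$ to $ir$. This arc lies in $\{|1+\omega|>1\}$, and the argument starts at $0$. If it ends below $-\pi$, then $G$ is negative somewhere on the arc, and stability forces $|G|<1$ at that point.

Suppose $\delta_3=0$. As $r\to0$, the final argument tends to at most $-3\pi/2$, while $|G|\to\infty$ on the arc. This is impossible, so $\delta_3>0$.

Take any positive $r\in[4\sqrt{\delta_2\delta_3},\,4\delta_3]$. The final argument is at most
$$-\pi+\frac{2\delta_2}r-\arctan\frac r{\delta_3}+\sum_i\frac{2r}{|\nu_i|}\le-\pi+\Big(\frac18-\frac{\arctan4}4+\frac1{10}\Big)\frac r{\delta_3}<-\pi.$$
On the arc, $|G|\gtrsim g'/r^2$, where $g'=g/\prod_{l\ge3}\delta_l$. Hence $g'\lesssim r^2$. Letting $r$ decrease gives $g'\lesssim\delta_2\delta_3$, and in particular $\delta_2>0$.

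For $0<\omega\le\delta_3$ we conclude that
$$G(\omega)\lesssim\frac{g'}{\omega\delta_2}\lesssim\frac{\delta_3}\omega.$$
By monotonicity, $G(1/T)\lesssim1+\delta_3T\lesssim\varrho T$. ∎

### C.2 From the Kernel to a Finite Run

Let $S(x)=\sum_{j\le x}\kappa_j$. For $0<\omega\le1$,
$$G(\omega)\le S(x)+e^{-\omega x/4}G(\omega/2).$$
By Lemma C.1(i), there is therefore a constant $C_1=C_1(k)\ge1$ with
$$S(C_1/\omega)\ge G(\omega)/2\qquad(0<\omega\le1).\tag{22}$$
Take $T_0=8C_1$, and define
$$\varrho=\max\{\rho,8C_1/T\},\qquad u=G(\varrho),\qquad X=S(T),\qquad a_t=\sum_{s<t}H_{t,s}(1-\rho)^{t-s}.$$
Write the output as $-\sum_sh_s\bar g_s$ with $h_s\ge0$. For $t\le T+1$, both $\sum_sH_{t,s}$ and $\sum_sh_s$ are at most $X$. Also, $X\le eG(1/T)$.

**Lemma C.2.** *For some $c_1=c_1(k)\in(0,1]$ and all $t\le T$,*
$$\sum_{s\ge T/4}h_s\ge c_1X,\qquad a_t\le u/c_1,\qquad a_t\ge c_1u\ \text{ if }t\ge T/4.$$

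*Proof.* The output gives weight at least $1/2$ to rounds $t\ge T/2$. By (4), the first sum is thus at least $S(T/4)/16$. By (22) and Lemma C.1(i), $S(T/4)\gtrsim G(1/T)\gtrsim X$.

Next, $a_t\le\min\{G(\rho),X\}\lesssim G(\varrho)$.

Finally, let $t\ge T/4$. Then $C_1/\varrho\le t/2$, and $1-\rho\ge4^{-\rho}$ because $\rho\le1/2$. So $a_t\ge\frac18\,4^{-C_1}S(C_1/\varrho)\gtrsim u$ by (22). ∎

### C.3 The Hard Instances

**Lemma C.3.** *Among the problems allowed in Theorem 3.3:*

*(i) some problem with convex losses has error $\gtrsim\min\{1,1/X\}$;*

*(ii) some problem with convex losses has error $\gtrsim\min\{1,u^2\}$;*

*(iii) some problem with $f$ convex has error $\gtrsim\min\{1,u\}$.*

*Proof.* Denote the coordinates by $(p,q)$.

**Part (i).** Give every machine the loss $\frac\mu2(p-1)^2$, with $\mu=1/(4\max\{1,X\})$. By induction, $|p_t|\le1/3$ for all $t\le T+1$. The error is therefore at least $2\mu/9$. In the remaining parts we may assume $X\ge1$.

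**A common construction.** Give the first half of the machines the loss
$$F(p,q)=\frac\mu2p^2-\frac q2+\Upsilon(p,q),$$
and give the second half $F(p,-q)$. We will choose $\mu\le1/(4X)$ and a $\frac12$-smooth function $\Upsilon$ satisfying
$$|\nabla\Upsilon|\le\tfrac12,\qquad|\partial_q\Upsilon|\le\tfrac14,\qquad\Phi:=-\partial_p\Upsilon\ge0\ \text{ when }q\ge0.$$
The losses are then $1$-smooth, and the heterogeneity is at most $1$ everywhere. In both instances $f$ will be convex, with $f(0,0)=0$ and $f(p,q)\ge\mu p^2/2$. The method thus starts at a minimizer.

By symmetry, when a machine queries $(p,q)$, its mirror image queries $(p,-q)$. On the first half, (3) becomes
$$\mathbf q_t=\sum_{s<t}H_{t,s}Q^{t-s}\big(\tfrac12-\partial_q\boldsymbol\Upsilon_s\big),\qquad\mathbf p_t=\sum_{s<t}H_{t,s}(P_1+P_2)^{t-s}(\boldsymbol\Phi_s-\mu\mathbf p_s).$$
Here $\partial_q\boldsymbol\Upsilon_s$ and $\boldsymbol\Phi_s$ list the values at the round-$s$ queries. Bars now denote means over the first half.

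We have $Q\ge0$, $\mathbf 1\ge\mathbf v$ and $\|Q\|_{\rm op}\le1-\rho$. The first identity therefore gives
$$\mathbf q_t\ge\tfrac14a_t\mathbf v\ge0,\qquad\bar q_t\le a_t.\tag{23}$$
In particular, at each $t\ge T/4$, at least half of these machines have $q_t^i\ge c_1u/8$.

The matrix $P_1+P_2$ is doubly stochastic, and $\mu X\le1/2$. The second identity therefore gives
$$|\mathbf p_t|_\bullet\le2X\max_{s\le T}|\boldsymbol\Phi_s|_\bullet,\tag{24}$$
where $|\cdot|_\bullet$ is either the maximum or the mean of the absolute entries.

Suppose we find numbers $\Phi^+$ and $c_2=c_2(k)\in(0,1]$, both independent of $\mu$, such that
$$\bar\Phi_s\le\Phi^+\ \text{ for all }s\le T,\qquad\bar\Phi_s\ge c_2\Phi^+\ \text{ for }T/4\le s\le T.\tag{25}$$
Choose $\mu=c_1c_2/(4X)$. By Lemma C.2 and (24),
$$p_{\rm out}=\sum_sh_s(\bar\Phi_s-\mu\bar p_s)\ge c_1c_2X\Phi^+-2\mu X^2\Phi^+=\tfrac12c_1c_2X\Phi^+.$$
The error is then $\gtrsim X(\Phi^+)^2$. It remains to choose $\Upsilon$ and verify (25).

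**Part (ii).** Let $\gamma=\min\{1/4,c_1u/48\}$ and
$$\Upsilon(p,q)=\varphi\big(q-p/\sqrt X\big),\qquad\varphi(0)=0,\qquad\varphi'(r)=\min\{\max\{r,0\}/4,\ \gamma\}.$$
The function $\varphi$ is convex and nonnegative, so both losses are convex and $f\ge\mu p^2/2$.

We have $0\le\Phi\le\Phi^+:=\gamma/\sqrt X$. By (24), $|p_t^i|/\sqrt X\le2\gamma$. A machine with $q_t^i\ge c_1u/8\ge6\gamma$ therefore has $\Phi=\Phi^+$. So (25) holds with $c_2=1/2$, and the error is $\gtrsim\gamma^2$.

**Part (iii).** Let $u_1=\min\{1,u\}$. If $Xu_1<1$, part (i) suffices. Otherwise, set $B=\sqrt{Xu_1/c_1}\ge1$ and
$$\Upsilon(p,q)=-\tfrac18\tanh(p/B)\tanh q.$$
This function is odd in $q$, so $f=\mu p^2/2$.

By (23) and Lemma C.2, $\bar\Phi_s\le\Phi^+:=u_1/(8c_1B)$. By (24), the mean of $|p_t^i|$ is at most $B/4$. Hence at most a quarter of these machines have $|p_t^i|>B$.

At each $t\ge T/4$, at least a quarter of them therefore have both $|p_t^i|\le B$ and $q_t^i\ge c_1u_1/8$. On those machines $\Phi\gtrsim u_1/B$. So (25) holds, and the error is $\gtrsim Xu_1^2/B^2\gtrsim u_1$. ∎

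### C.4 Completing the Proof

Let $b=1$ in case (a) and $b=2$ in case (b). Put
$$R=\varrho T\asymp1+\rho T,\qquad u_0=R^{-2m/(bm+2)}.$$
The claimed lower bound is $u_0^b$. If $u\ge u_0$, it follows from Lemma C.3(iii) in case (a), and from Lemma C.3(ii) in case (b).

If $u<u_0$, Lemma C.1(ii) gives
$$X\lesssim R+R^2u_0^{2/m}=R+u_0^{-b}\le2u_0^{-b},$$
where the last step uses $bm\ge2$. Lemma C.3(i) then gives error $\gtrsim u_0^b$. ∎
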